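\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcy}{\mathcal{Y}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\one}{\bs{1}}
\newcommand{\bp}{\bs{p}}
\newcommand{\bq}{\bs{q}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\RL}{\mathrm{RL}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\title{Exact Values of General Lotto Games\\ with Support and Level Constraints}
\author{Claude}
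\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A competitor who divides resources among several contests can often enter only a few of them at once. Paarporn and Marden modeled this by a General Lotto game in which one player is confined to a single contest, and stated lower and upper bounds on its security values. We determine the exact value. Keeping their common valuations, expected budgets and rule that ties go to a fixed player, we allow each player to be confined to any downward-closed family of sets of contests that contains the singletons. The value is given by a convex quadratic program. We describe all optimal strategies and decide when a Nash equilibrium exists. In the single-contest game the value has a closed form, which shows that the earlier lower bound does not hold in general and is in fact an upper bound. When the amount sent to each contest must also lie in a closed set containing zero, as with minimum investments, caps or integer units, the value is still given by a finite-dimensional convex program.
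\end{abstract}

\section{Introduction}

An attacker choosing among targets, or a firm choosing among markets, faces two decisions: where to compete, and how much to commit there. A budget limits the second decision. The first has limits of its own, since a team can be in only one place and some operations exclude others. A useful model of adversarial allocation should quantify both kinds of limit.

The standard models are the Colonel Blotto game \cite{Roberson} and the General Lotto game, in which budgets bind only in expectation \cite{Myerson,Hart08,KR21}; see \cite{Survey} for a survey. Some restrictions on amounts are well understood. Hart treated integer allocations \cite{Hart08} and caps \cite{Hart16} with evenly split ties, and a cap on one player also arises in \cite{Diaz}. Attacks on a single target occur as equilibrium behavior when the defender has a weakest-link objective \cite{KR18}.

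The closest work to ours is that of Paarporn and Marden \cite{PM}, who made the choice of a single contest a constraint on one player in a Lotto game with additive payoffs. Their main theorem states a lower bound on the max-min value and an upper bound on the min-max value. They study the case of $K>1$ contests numerically. They leave open the analysis of that case, conditions under which their bounds identify an equilibrium, and games with minimum investment thresholds.

We compute the exact values of these games, and of a larger class in which both players are constrained. Throughout, as in \cite{PM}, valuations are common, budgets hold in expectation, and ties go to a fixed player. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} solves the game in which each player's set of entered contests must belong to a given downward-closed family containing the singletons. It gives the value, all optimal strategies, and a necessary and sufficient condition for a Nash equilibrium to exist. Corollary~\ref{cor:K} makes the solution explicit for the games of \cite{PM}, for every $K$.
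\item Proposition~\ref{prop:compare} determines, for distinct valuations, when each bound of \cite{PM} equals the value. It also corrects that paper: the stated lower bound exceeds the value on an explicit interval of budget ratios.
\item Theorem~\ref{thm:levels} gives the value when both players are further restricted to closed sets of allocation levels. This covers minimum investments. For identical contests and an unrestricted opponent, Corollary~\ref{cor:min} solves that case in closed form.
\end{itemize}

Several of our tools are established ones. Uniform marginals with an atom at zero are the usual Lotto strategies \cite{Myerson,Hart08} and are also used in \cite{PM}. Pricing budgets with multipliers follows \cite{Roberson,KR21}. Representing random sets of targets by a polytope of marginal probabilities is standard in security games \cite{Xu}, and a similar reduction is used for discrete Blotto games \cite{Ahmadinejad}. What we add is an exact reduction of each player's guarantee to affine bounds on the tails of its marginals, together with the solution of the resulting programs.

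\section{Problem formulation}

We recall the unconstrained game and then describe the two types of constraint.

\subsection{Classic General Lotto games}

Players $\mcx$ and $\mcy$ have budgets $X,Y>0$, and we put $r:=Y/X$. Each contest $c\in\mcc:=\{1,\dots,C\}$ is worth $v_c>0$, with $\sum_c v_c=1$. Allocations $\bs{x},\bs{y}\in\Rp^C$ yield the payoffs
\begin{equation}
\pi_\mcx(\bs{x},\bs{y}):=\sum_{c:\,x_c\geq y_c}v_c,\qquad \pi_\mcy:=1-\pi_\mcx .
\end{equation}
In particular, $\mcx$ keeps every contest that nobody enters. Write $|\bs{x}|:=\sum_c x_c$. A strategy of $\mcx$ is a distribution $F_\mcx$ on $\Rp^C$ with $\E|\bs{x}|\leq X$, and a strategy of $\mcy$ is a distribution $F_\mcy$ with $\E|\bs{y}|\leq Y$. The players draw independently, and $\pi_\mcx(F_\mcx,F_\mcy)$ denotes the expected payoff. This game has the value \cite{Hart08,KR21}
\begin{equation}\label{eq:GL}
\pi_\mcx^\GL(X,Y)=\begin{cases}\frac{X}{2Y},&\text{if } X\leq Y,\\ 1-\frac{Y}{2X},&\text{if } X>Y.\end{cases}
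\end{equation}

\subsection{General Lotto games with restricted allocations}

A \emph{support family} is a collection of subsets of $\mcc$ that contains all singletons and is closed under taking subsets. A \emph{level set} is a closed subset of $\Rp$ that contains $0$ and some positive number. Player $\mcx$ has a support family $\mci_\mcx$ and level sets $A_c$, and player $\mcy$ has a support family $\mci_\mcy$ and level sets $B_c$. Their allocations must lie in the closed sets
\begin{equation}
\begin{aligned}
\mcr_\mcx&:=\{\bs{x}\in\textstyle\prod_c A_c:\{c:x_c>0\}\in\mci_\mcx\},\\
\mcr_\mcy&:=\{\bs{y}\in\textstyle\prod_c B_c:\{c:y_c>0\}\in\mci_\mcy\}.
\end{aligned}
\end{equation}
The sets $\F_\mcx$ and $\F_\mcy$ of \emph{admissible} strategies consist of the distributions on $\mcr_\mcx$ and $\mcr_\mcy$ that meet the budgets in expectation.

The game is \emph{support-constrained} if $A_c=B_c=\Rp$ for all $c$. Player $\mcx$ is \emph{unrestricted} if $\mcr_\mcx=\Rp^C$. The game $\RL^K(X,Y;\bs{v})$ of \cite{PM} is the support-constrained game in which $\mcx$ is unrestricted and $\mci_\mcy$ consists of the sets of size at most $K$.

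We say that the game has \emph{value} $\pi_\mcx^*$ if
\begin{equation}
\sup_{F_\mcx\in\F_\mcx}\inf_{F_\mcy\in\F_\mcy}\pi_\mcx=\inf_{F_\mcy\in\F_\mcy}\sup_{F_\mcx\in\F_\mcx}\pi_\mcx=\pi_\mcx^* .
\end{equation}
A strategy is \emph{optimal} if it attains the corresponding outer supremum or infimum. The Nash equilibria are then exactly the pairs of optimal strategies.

Let $P$ and $Q$ be the convex hulls of the indicator vectors of the sets in $\mci_\mcy$ and $\mci_\mcx$, respectively. We use the weighted inner product and norm
\[
\ip{\bs{a}}{\bs{b}}:=\sum_c v_ca_cb_c,\qquad \|\bs{a}\|^2:=\ip{\bs{a}}{\bs{a}},
\]
so the all-ones vector $\one$ has norm one. Finally, $t_+:=\max\{t,0\}$,
\begin{equation}
h_P(\bs{a}):=\max_{\bp\in P}\ip{\bp}{\bs{a}}=\max_{S\in\mci_\mcy}\sum_{c\in S}v_ca_c,
\end{equation}
and $h_Q$ is defined in the same way from $Q$.

\section{Results}

We first solve support-constrained games. We then compare the solution with the bounds of \cite{PM}, and finally add level constraints.

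\subsection{Main theoretical result}

Define
\begin{align}
J(\bq)&:=h_P(\one-\bq)+\frac r2\|\bq\|^2,\label{eq:J}\\
g(\bp)&:=\ip{\bp}{\one}-\frac{\|\bp\|^2}{2r}=\frac r2-\frac{\|\bp-r\one\|^2}{2r}.\label{eq:g}
\end{align}
The strictly convex function $J$ has a unique minimizer $\bq^*$ on $Q$. The function $g$ has a unique maximizer $\bp^*$ on $P$, which is the point of $P$ nearest to $r\one$.

\begin{theorem}\label{thm:main}
Consider any support-constrained game.

\noindent 1) (Value) The game has the value
\begin{equation}\label{eq:value}
\pi_\mcx^*=1-\min_{\bq\in Q}\Big\{h_P(\one-\bq)+\frac r2\|\bq\|^2\Big\}.
\end{equation}

\noindent 2) (Player $\mcx$) Player $\mcx$ has an optimal strategy. With $\mu^*:=\|\bq^*\|^2/(2X)>0$, an admissible strategy is optimal if and only if, for all $c\in\mcc$ and $t\geq0$,
\begin{equation}\label{eq:Xopt}
\Pr(x_c>t)=(q_c^*-\mu^*t/v_c)_+ .
\end{equation}

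\noindent 3) (Player $\mcy$ and equilibria) A Nash equilibrium exists if and only if $\bp^*/r\in Q$, which always holds when $\mcx$ is unrestricted. Whenever $\bp^*/r\in Q$, we have $\bq^*=\bp^*/r$ and
\begin{equation}\label{eq:proj}
\pi_\mcx^*=1-g(\bp^*)=1-\frac r2+\frac{\|\bp^*-r\one\|^2}{2r}.
\end{equation}
In that case, with $\lambda^*:=\|\bp^*\|^2/(2Y)>0$, an admissible strategy of $\mcy$ is optimal if and only if, for all $c\in\mcc$ and $t\geq0$,
\begin{equation}\label{eq:Yopt}
\Pr(y_c>t)=(p_c^*-\lambda^*t/v_c)_+ .
\end{equation}
\end{theorem}

Thus $\mcx$ enters contest $c$ with probability $q_c^*$ and then sends a uniformly distributed amount. In an equilibrium, $\mcy$ does the same with probability $p_c^*$. The theorem is proved in Section~\ref{sec:proof}, and the other results of this section are proved in the Appendix.

For limits on the number of contests, $\bp^*$ is explicit. Order the contests so that $v_1\geq\dots\geq v_C$, and put $\sigma_j:=\sum_{c\leq j}1/v_c$.

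\begin{corollary}\label{cor:K}
Consider a support-constrained game in which $\mcy$ may enter any set of at most $K$ contests, $1\leq K\leq C$.

\noindent 1) We have
\begin{equation}\label{eq:water}
p_c^*=\min\{1,\,r(1-\theta/v_c)_+\},
\end{equation}
where $\theta=0$ if $C\min\{r,1\}\leq K$, and otherwise $\theta>0$ is chosen so that $|\bp^*|=K$. The value of $\RL^K(X,Y;\bs{v})$ is $1-g(\bp^*)$. It equals $\pi_\mcx^\GL(X,Y)$ if and only if $C\min\{r,1\}\leq K$.

\noindent 2) Let $k$ be the largest index with $r\sum_{c\leq k}(1-v_k/v_c)<1$. The value of $\RL^1(X,Y;\bs{v})$ is
\begin{equation}\label{eq:K1}
\pi_\mcx^*=1-\frac r2\sum_{c\leq k}v_c+\frac{(kr-1)_+^2}{2r\sigma_k}.
\end{equation}

\noindent 3) If $\mci_\mcx$ consists of the sets of size at most $K'$, where $1\leq K'<C$, then a Nash equilibrium exists if and only if $Y/K\geq X/K'$.
\end{corollary}

The criteria in parts 1) and 3) do not involve the valuations. When no equilibrium exists, the cause is that $\mcy$ wants to capture undefended contests with arbitrarily small positive amounts. Lemma~\ref{lem:UB} constructs nearly optimal strategies of this kind.

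\subsection{Comparison with the earlier bounds}

Theorem 3.1 of \cite{PM} concerns $\RL^1(X,Y;\bs{v})$ with distinct valuations. It states that the max-min value is at least $\LB^*$ and that the min-max value is at most $\UB^*$. In our notation,
\begin{align}
\LB^*&=1-\min_{\bs{\alpha}\in\Delta}\max_c H_c(\alpha_c),\\
\UB^*&=1-\max_{j\in\mcc,\ \delta\in[0,1]}\frac{j\delta-\delta^2/(2r)}{\sigma_j},\label{eq:UBstar}
\end{align}
where $\Delta$ is the probability simplex and $H_c(\alpha):=v_c(1-\pi_\mcx^\GL(\alpha X,Y))$ for $\alpha\geq0$.

\begin{proposition}\label{prop:compare}
Consider $\RL^1(X,Y;\bs{v})$ with $C\geq2$ and $v_1>\dots>v_C$, and let $\bar r:=v_1/(v_1-v_2)$.

\noindent 1) $\pi_\mcx^*\leq\UB^*$, with equality if and only if $r\geq\bar r$.

\noindent 2) $\pi_\mcx^*\leq\LB^*$, with equality if and only if $r\leq v_C$ or $r\geq\bar r$.
\end{proposition}

The lower bound of \cite{PM} therefore fails exactly when $v_C<r<\bar r$. Its proof \cite[Lemma 4.1]{PM} takes the mean of $y_c$ given $y_c>0$ to be $Y$ for each $c$. The budget constrains only a weighted sum of these conditional means.

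The failure can be checked by hand. Take $\bs{v}=(\frac12,\frac13,\frac16)$ and $X=Y=1$. The choice $\bs{\alpha}=(\frac45,\frac15,0)$ shows that $\LB^*\geq\frac7{10}$. Let $\mcy$ send a uniform amount in $[0,\frac{18}7]$ to contest 1 with probability $\frac35$, and otherwise a uniform amount in $[0,\frac87]$ to contest 2. The expected cost is $\frac35\cdot\frac97+\frac25\cdot\frac47=1$. Against this strategy, an allocation $\bs{x}$ earns at most $\frac{17}{30}+\frac7{60}(x_1+x_2)$. Hence no admissible strategy of $\mcx$ earns more than $\frac{41}{60}<\frac7{10}$. Table~\ref{tab} lists other budgets, and shows that the two bounds can agree with each other without being equal to the value.

\begin{table}[t]
\centering
\caption{Values for $\bs{v}=(\frac12,\frac13,\frac16)$ and $X=1$. The last two columns are the bounds for $K=1$ reported in \cite{PM}.}\label{tab}
\begin{tabular}{c|ccc|cc}
$Y$&$\pi_\mcx^\GL$&$K=2$&$K=1$&$\LB^*$&$\UB^*$\\\hline
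0.10&0.9500&0.9500&0.9500&0.9500&0.9591\\
0.25&0.8750&0.8750&0.8750&0.8792&0.8977\\
0.50&0.7500&0.7500&0.7727&0.7959&0.8000\\
1.00&0.5000&0.5455&0.6833&0.7000&0.7000\\
1.50&0.3333&0.4398&0.6417&0.6667&0.6667\\
2.00&0.2500&0.3750&0.6167&0.6250&0.6250
\end{tabular}
\end{table}

The upper bound is valid, but it can understate the guarantee of $\mcy$ by an unbounded factor. Let $\eta:=\sum_{c\leq C}1/c$, $v_c=1/(c\eta)$ and $r\leq1/C$. Then $1-\pi_\mcx^*=r/2$, whereas
\[
1-\UB^*=\max_j\frac{j^2r}{\eta\, j(j+1)}<\frac{r}{\ln C}.
\]

\subsection{Generalized scenarios: restricted allocation levels}

We now allow arbitrary level sets. For $u\geq0$, with $\inf\emptyset=\infty$, define the nondecreasing functions
\begin{equation}
\begin{aligned}
\chi_c(u)&:=\inf\{a\in A_c: a\geq\max(B_c\cap[0,u])\},\\
\psi_c(u)&:=\inf\{b\in B_c: b>\max(A_c\cap[0,u])\}.
\end{aligned}
\end{equation}
They are the costs, to $\mcx$ and to $\mcy$, of beating every amount up to $u$ that the opponent is allowed to send. Put $m_c:=\psi_c(0)=\inf(B_c\setminus\{0\})$.

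\begin{theorem}\label{thm:levels}
For any support families and level sets, the game has a value and $\mcx$ has an optimal strategy. The number $1-\pi_\mcx^*$ is the optimal value of each of the two convex programs
\begin{equation}\label{eq:OPTX}
\begin{aligned}
\inf\quad&h_P(\one-\bq)+\mu Y\\
\text{s.t.}\quad&\bq\in[0,1]^C,\quad\mu>0,\\
&\big((q_c-\mu m_c/v_c)_+\big)_{c\in\mcc}\in Q,\\
&\sum_c\int_0^{q_c}\chi_c(v_cw/\mu)\,dw\leq X,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:OPTY}
\begin{aligned}
\sup\quad&\ip{\bp}{\one}-h_Q(\bp-\bs{s})-\lambda X\\
\text{s.t.}\quad&\bp\in P,\quad \bs{0}\leq\bs{s}\leq\bp,\quad\lambda>0,\\
&\sum_c\Big[m_c(p_c-s_c)+\int_0^{s_c}\!\psi_c\Big(\frac{v_cw}{\lambda}\Big)dw\Big]\leq Y.
\end{aligned}
\end{equation}
\end{theorem}

The proof converts each feasible point into explicit strategies whose guarantees come arbitrarily close to its objective value. For integer allocations, $\chi_c(u)=\lfloor u\rfloor$ and $\psi_c(u)=\lfloor u\rfloor+1$. For the minimum investment thresholds proposed in \cite{PM}, we obtain the following.

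\begin{corollary}\label{cor:min}
Let $\mcx$ be unrestricted and let $B_c=\{0\}\cup[m_c,\infty)$. Then $1-\pi_\mcx^*$ is the supremum of $\ip{\bp}{\one}-\lambda X$ over $\bp\in P$ and $\lambda>0$ with
\begin{equation}\label{eq:mincost}
\sum_c\Big[m_cp_c+\frac{(v_cp_c-\lambda m_c)_+^2}{2\lambda v_c}\Big]\leq Y.
\end{equation}
Suppose also that $v_c=1/C$ and $m_c=m$ for all $c$, and that $\mci_\mcy$ consists of the sets of size at most $K\leq C$. With $\kappa:=K/C$ and $\rho:=\sqrt{X^2+C^2m^2}$,
\[
1-\pi_\mcx^*=\begin{cases}\dfrac{Y}{X+\rho},&\text{if }Y\leq\kappa\rho,\\[3mm]
\kappa-\dfrac{\kappa^2X}{Y+\sqrt{Y^2-K^2m^2}},&\text{if }Y>\kappa\rho.\end{cases}
\]
\end{corollary}

\section{Establishing the value and the optimal strategies}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. Its first two lemmas hold for arbitrary level sets and are used again in the Appendix.

\subsection{Reduction to marginal tails}

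\begin{lemma}\label{lem:marg}
If $\bs{z}\in Q$ and $\bs{0}\leq\bs{z}'\leq\bs{z}$, then $\bs{z}'\in Q$. Given distributions on $A_1,\dots,A_C$ are the marginals of a distribution on $\mcr_\mcx$ if and only if the vector with entries $z_c:=\Pr(x_c>0)$ lies in $Q$. The same statements hold for $P$, $B_c$ and $\mcr_\mcy$.
\end{lemma}
\begin{proof}
A vector $\bs{z}$ lies in $Q$ exactly when some random set $S\in\mci_\mcx$ has $\Pr(c\in S)=z_c$ for all $c$. Keeping each $c\in S$ independently with probability $z_c'/z_c$ proves the first claim. For necessity in the second claim, take $S=\{c:x_c>0\}$. For sufficiency, draw $S$ and set $x_c=0$ for $c\notin S$. For $c\in S$, draw $x_c$ from the given distribution conditioned on being positive.
\end{proof}

The next lemma expresses the guarantee of any distribution through one affine bound on each marginal tail.

\begin{lemma}\label{lem:tails}
(a) For any distribution $F_\mcx$ on $\mcr_\mcx$,
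\[
\sup_{F_\mcy\in\F_\mcy}\pi_\mcy(F_\mcx,F_\mcy)=\min\{h_P(\one-\bq)+\mu Y\},
\]
where the minimum is over $\bq\in[0,1]^C$ and $\mu\geq0$ such that
\begin{equation}\label{eq:TX}
\Pr(x_c\geq t)\geq q_c-\mu t/v_c\quad\forall c\in\mcc,\ t\in B_c.
\end{equation}
(b) For any distribution $F_\mcy$ on $\mcr_\mcy$, with $p_c:=\Pr(y_c>0)$,
\[
\inf_{F_\mcx\in\F_\mcx}\pi_\mcy(F_\mcx,F_\mcy)=\max\{\ip{\bp}{\one}-h_Q(\bp-\bs{s})-\lambda X\},
\]
where the maximum is over $\bs{0}\leq\bs{s}\leq\bp$ and $\lambda\geq0$ such that
\begin{equation}\label{eq:TY}
\Pr(y_c>t)\geq s_c-\lambda t/v_c\quad\forall c\in\mcc,\ t\in A_c.
\end{equation}
\end{lemma}
\begin{proof}
(a) Let $f_c(t):=\Pr(x_c<t)$, so that $f_c(0)=0$ and an allocation $\bs{y}$ earns $f(\bs{y}):=\sum_cv_cf_c(y_c)$. Under \eqref{eq:TX}, every $\bs{y}\in\mcr_\mcy$ satisfies
\[
f(\bs{y})\leq\sum_{c:\,y_c>0}v_c(1-q_c)+\mu|\bs{y}|\leq h_P(\one-\bq)+\mu|\bs{y}|.
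\]
Taking expectations bounds the supremum by $h_P(\one-\bq)+\mu Y$.

It remains to find a pair that attains this bound. For $z\geq0$, let $\phi(z)$ be the supremum of $\E f(\bs{y})$ over distributions on $\mcr_\mcy$ with $\E|\bs{y}|\leq z$. This function is bounded and nondecreasing, and it is concave because distributions can be mixed. It therefore has a supergradient $\mu\geq0$ at $Y>0$. For each $\bs{y}\in\mcr_\mcy$,
\begin{equation}\label{eq:super}
f(\bs{y})-\mu|\bs{y}|\leq\phi(|\bs{y}|)-\mu|\bs{y}|\leq\phi(Y)-\mu Y.
\end{equation}
Set $a_c:=\sup_{t\in B_c}(f_c(t)-\mu t/v_c)\in[0,1]$. For each $S\in\mci_\mcy$, we may choose $y_c\in B_c$ freely for $c\in S$ and set the other coordinates to zero. Thus \eqref{eq:super} gives $h_P(\bs{a})+\mu Y\leq\phi(Y)$. The vector $\bq:=\one-\bs{a}$ satisfies \eqref{eq:TX}, as required.

(b) Let $f_c(t):=p_c-\Pr(y_c>t)$. Then $f_c(0)=0$, $0\leq f_c\leq p_c$, and $\pi_\mcy=\ip{\bp}{\one}-\E\sum_cv_cf_c(x_c)$. Apply the argument of (a) to the maximization of the last expectation over $\F_\mcx$. The supremum equals the minimum of $h_Q(\bs{a})+\lambda X$ over $\bs{0}\leq\bs{a}\leq\bp$ and $\lambda\geq0$ such that $f_c(t)\leq a_c+\lambda t/v_c$ on $A_c$. Now put $\bs{s}:=\bp-\bs{a}$.
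\end{proof}

\subsection{Establishing the lower bound}

For the rest of this section the game is support-constrained, and $W:=J(\bq^*)$.

\begin{definition}
Let $\bs{z}\in[0,1]^C$ and $\gamma>0$. A random allocation has \emph{$(\bs{z},\gamma)$-marginals} if, for all $c$ and $t\geq0$, its $c$-th coordinate exceeds $t$ with probability $(z_c-\gamma t/v_c)_+$.
\end{definition}

Integrating the tails shows that such an allocation has expected total $\|\bs{z}\|^2/(2\gamma)$.

\begin{lemma}\label{lem:LB}
We have $\bq^*\neq\bs{0}$. There is an admissible strategy of $\mcx$ with $(\bq^*,\mu^*)$-marginals, and every such strategy ensures $\pi_\mcx\geq1-W$.
\end{lemma}
\begin{proof}
Since $\mci_\mcx$ contains the singletons, $\varepsilon\one\in Q$ for $0<\varepsilon\leq1/C$. For small $\varepsilon$,
\[
J(\varepsilon\one)=(1-\varepsilon)h_P(\one)+r\varepsilon^2/2<J(\bs{0}),
\]
so $\bq^*\neq\bs{0}$. The marginals cost $\|\bq^*\|^2/(2\mu^*)=X$ and can be realized by Lemma~\ref{lem:marg}. They satisfy \eqref{eq:TX} with $(\bq^*,\mu^*)$. Hence $\pi_\mcy\leq h_P(\one-\bq^*)+\mu^*Y=W$.
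\end{proof}

\subsection{Establishing the matching upper bound}

\begin{lemma}\label{lem:UB}
For every $\varepsilon>0$, some admissible strategy of $\mcy$ ensures $\pi_\mcy\geq WY/(Y+C\varepsilon)$.
\end{lemma}
\begin{proof}
The function $L(\bp,\bq):=\ip{\bp}{\one-\bq}+\frac r2\|\bq\|^2$ is continuous, linear in $\bp$ and convex in $\bq$. It therefore has a saddle point on the compact convex set $P\times Q$. As $\max_{\bp\in P}L(\bp,\bq)=J(\bq)$, this point has the form $(\bar{\bp},\bq^*)$, and $L(\bar{\bp},\bq^*)=W$.

Put $\bs{s}:=r\bq^*$ and $\bs{d}:=\bar{\bp}-\bs{s}$. Since $\bq^*$ minimizes $L(\bar{\bp},\cdot)$ on $Q$,
\begin{equation}\label{eq:foc}
\ip{\bs{d}}{\bq-\bq^*}\leq0\quad\forall\bq\in Q.
\end{equation}
Hence $h_Q(\bs{d})=\ip{\bs{d}}{\bq^*}$. Moreover $\bs{d}\geq\bs{0}$. Indeed, if $q_c^*=0$, then $d_c=\bar p_c$. If $q_c^*>0$, apply \eqref{eq:foc} to $\bq^*$ with its $c$-th entry replaced by zero.

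Let $\lambda:=\|\bs{s}\|^2/(2Y)>0$, so that $\lambda X=\frac r2\|\bq^*\|^2$. Let $y_c$ be uniform on $(0,v_cs_c/\lambda)$ with probability $s_c$, equal to $\varepsilon$ with probability $d_c$, and zero otherwise. Then $\Pr(y_c>0)=\bar p_c$, so Lemma~\ref{lem:marg} realizes these marginals on $\mcr_\mcy$. They satisfy \eqref{eq:TY}, and thus ensure
\[
\pi_\mcy\geq\ip{\bar{\bp}}{\one}-\ip{\bar{\bp}-r\bq^*}{\bq^*}-\frac r2\|\bq^*\|^2=W.
\]
Their cost is at most $Y+C\varepsilon$. Use this distribution with probability $Y/(Y+C\varepsilon)$, and the zero allocation otherwise.
\end{proof}

Lemmas~\ref{lem:LB} and~\ref{lem:UB} prove part 1) of Theorem~\ref{thm:main}.

\subsection{Characterizing the optimal strategies}

\begin{lemma}\label{lem:Xunique}
Every optimal strategy of $\mcx$ satisfies \eqref{eq:Xopt}.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:tails}(a) provides $(\bq,\mu)$ satisfying \eqref{eq:TX} and $W=h_P(\one-\bq)+\mu Y$. Taking limits from the right in \eqref{eq:TX} gives
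\begin{equation}\label{eq:dom}
\Pr(x_c>t)\geq(q_c-\mu t/v_c)_+\quad\forall t\geq0.
\end{equation}
Setting $t=0$ and using Lemma~\ref{lem:marg} shows that $\bq\in Q$. If $\mu=0$, then letting $t\to\infty$ gives $\bq=\bs{0}$. Then $W=J(\bs{0})$, contrary to $\bq^*\neq\bs{0}$. So $\mu>0$, and integrating \eqref{eq:dom} gives $X\geq\E|\bs{x}|\geq\|\bq\|^2/(2\mu)$. Consequently,
\[
W=h_P(\one-\bq)+\mu Y\geq J(\bq)\geq W.
\]
It follows that $\bq=\bq^*$, that $\mu=\mu^*$, and that \eqref{eq:dom} is an equality for almost every $t$. By right-continuity, it is an equality for every $t$.
\end{proof}

\begin{lemma}\label{lem:proj}
We have $\bs{0}\neq\bp^*\leq r\one$. There is an admissible strategy of $\mcy$ with $(\bp^*,\lambda^*)$-marginals, and every such strategy ensures $\pi_\mcy\geq g(\bp^*)$. Moreover $W\geq g(\bp^*)$, with equality if and only if $\bp^*/r\in Q$, and in that case $\bq^*=\bp^*/r$.
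\end{lemma}
\begin{proof}
For small $\varepsilon>0$ we have $\varepsilon\one\in P$ and $g(\varepsilon\one)>0$, so $\bp^*\neq\bs{0}$. If an entry of $\bp^*$ exceeded $r$, lowering it to $r$ would increase $g$ within $P$. Hence $\bp^*\leq r\one$. The stated marginals cost $Y$ and can be realized by Lemma~\ref{lem:marg}. By Lemma~\ref{lem:tails}(b) with $\bs{s}=\bp^*$, they ensure $\ip{\bp^*}{\one}-\lambda^*X=g(\bp^*)$.

The first-order condition for $\bp^*$ reads $h_P(\one-\bp^*/r)=\ip{\bp^*}{\one-\bp^*/r}$, which gives $J(\bp^*/r)=g(\bp^*)$. For every $\bq$,
\[
J(\bq)\geq L(\bp^*,\bq)=g(\bp^*)+\frac r2\|\bq-\bp^*/r\|^2.
\]
These two facts imply the last sentence of the lemma.
\end{proof}

\begin{lemma}\label{lem:Yunique}
If $\mcy$ has an optimal strategy, then $\bp^*/r\in Q$ and that strategy satisfies \eqref{eq:Yopt}.
\end{lemma}
\begin{proof}
Let $p_c:=\Pr(y_c>0)$, so that $\bp\in P$. Lemma~\ref{lem:tails}(b) provides $(\bs{s},\lambda)$ satisfying \eqref{eq:TY} and
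\begin{equation}\label{eq:chain}
\begin{aligned}
W&=\ip{\bp}{\one}-h_Q(\bp-\bs{s})-\lambda X\\
&\leq\ip{\bp}{\one-\bq^*}+\ip{\bs{s}}{\bq^*}-\lambda X\\
&\leq W-\frac r2\|\bq^*\|^2+\ip{\bs{s}}{\bq^*}-\lambda X.
\end{aligned}
\end{equation}
If $\lambda=0$, then \eqref{eq:TY} forces $\bs{s}=\bs{0}$, and \eqref{eq:chain} contradicts $\bq^*\neq\bs{0}$. So $\lambda>0$. From \eqref{eq:chain},
\[
\lambda X\leq\ip{\bs{s}}{\bq^*}-\frac r2\|\bq^*\|^2\leq\frac{\|\bs{s}\|^2}{2r},
\]
that is, $Y\leq\|\bs{s}\|^2/(2\lambda)$. On the other hand, integrating \eqref{eq:TY} gives $Y\geq\E|\bs{y}|\geq\|\bs{s}\|^2/(2\lambda)$. So equality holds, and by right-continuity the strategy has $(\bs{s},\lambda)$-marginals.

Setting $t=0$ gives $\bp=\bs{s}$. The first line of \eqref{eq:chain} now reads $W=g(\bp)$. Since $g(\bp)\leq g(\bp^*)\leq W$, we obtain $\bp=\bp^*$ and $\lambda=\lambda^*$. Lemma~\ref{lem:proj} then gives $\bp^*/r\in Q$.
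\end{proof}

Lemmas~\ref{lem:LB} and~\ref{lem:Xunique} prove part 2) of Theorem~\ref{thm:main}. Since $\mcx$ always has an optimal strategy, an equilibrium exists exactly when $\mcy$ has one. Part 3) thus follows from Lemmas~\ref{lem:proj} and~\ref{lem:Yunique}, noting that $Q=[0,1]^C$ when $\mcx$ is unrestricted.

\section{Conclusion and Future Work}

We found the exact value of General Lotto games in which both players face downward-closed constraints on the contests they enter and closed constraints on the amounts they send. Without level constraints, we also described all optimal strategies and decided when an equilibrium exists. This solves the single-contest and $K$-contest games of \cite{PM} and corrects the lower bound stated there.

Our arguments use expected budgets and the rule that all ties go to $\mcx$. We have not treated split ties or budgets that must hold with probability one. For general level sets, we have also not determined when $\mcy$ has an exactly optimal strategy.

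\begin{thebibliography}{99}
\bibitem{Roberson} B. Roberson, ``The Colonel Blotto game,'' \emph{Economic Theory}, vol. 29, pp. 1--24, 2006.
\bibitem{Myerson} R. B. Myerson, ``Incentives to cultivate favored minorities under alternative electoral systems,'' \emph{American Political Science Review}, vol. 87, pp. 856--869, 1993.
\bibitem{Hart08} S. Hart, ``Discrete Colonel Blotto and General Lotto games,'' \emph{Int. J. Game Theory}, vol. 36, pp. 441--460, 2008.
\bibitem{KR21} D. Kovenock and B. Roberson, ``Generalizations of the General Lotto and Colonel Blotto games,'' \emph{Economic Theory}, vol. 71, pp. 997--1032, 2021.
\bibitem{Survey} K. Paarporn and J. R. Marden, ``Move over, Prisoner's Dilemma: Colonel Blotto has arrived,'' arXiv:2603.25979, 2026.
\bibitem{Hart16} S. Hart, ``Allocation games with caps: from Captain Lotto to all-pay auctions,'' \emph{Int. J. Game Theory}, vol. 45, pp. 37--61, 2016.
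\bibitem{Diaz} G. Diaz-Garcia, K. Paarporn, and J. R. Marden, ``The value of compromising strategic intent in General Lotto games,'' in \emph{American Control Conference}, 2025, pp. 1554--1559.
\bibitem{KR18} D. Kovenock and B. Roberson, ``The optimal defense of networks of targets,'' \emph{Economic Inquiry}, vol. 56, 2018.
\bibitem{PM} K. Paarporn and J. R. Marden, ``Beyond arbitrary allocations: security values in constrained General Lotto games,'' arXiv:2604.06329, April 2026.
\bibitem{Xu} H. Xu, ``The mysteries of security games: equilibrium computation becomes combinatorial algorithm design,'' in \emph{ACM Conference on Economics and Computation}, 2016.
\bibitem{Ahmadinejad} A. Ahmadinejad, S. Dehghani, M. Hajiaghayi, B. Lucier, H. Mahini, and S. Seddighin, ``From duels to battlefields: computing equilibria of Blotto and other games,'' in \emph{AAAI Conference on Artificial Intelligence}, 2016.
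\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 39, pp. 42--47, 1953.
\end{thebibliography}

\appendix

\subsection{Proof of Corollary~\ref{cor:K}}

1) Here $P=\{\bp\in[0,1]^C:|\bp|\leq K\}$. For each $\theta\geq0$, the vector \eqref{eq:water} maximizes $g(\bp)-\theta|\bp|$ over $[0,1]^C$, coordinate by coordinate. Its total falls continuously from $C\min\{r,1\}$ to $0$ as $\theta$ grows, so the stated $\theta$ exists. The resulting vector lies in $P$ and satisfies $\theta(K-|\bp|)=0$, so it maximizes $g$ on $P$. The value is then given by \eqref{eq:proj}.

The unique maximizer of $g$ on $[0,1]^C$ is $\min\{r,1\}\one$, where $g$ equals $1-\pi_\mcx^\GL$. This point lies in $P$ exactly when $C\min\{r,1\}\leq K$.

2) For $K=1$ the constraints $p_c\leq1$ are redundant. The same argument over $\Rp^C$ gives
\begin{equation}\label{eq:p1}
p_c^*=r(1-\theta/v_c)_+ .
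\end{equation}
If $rC\leq1$, then $\theta=0$ and $k=C$. Otherwise $\theta\in(0,v_1)$ solves $r\sum_c(1-\theta/v_c)_+=1$. The left side is strictly decreasing on $[0,v_1]$, so $v_c>\theta$ exactly when $c\leq k$. In both cases $\theta=(kr-1)_+/(r\sigma_k)$. Substituting this into $g(\bp^*)=\frac r2\sum_{c\leq k}(v_c-\theta^2/v_c)$ gives \eqref{eq:K1}.

3) By part 1), $|\bp^*|=\min\{K,rC\}$ and $\bp^*\leq r\one$. Hence $\bp^*/r\in Q$ if and only if $\min\{K,rC\}\leq rK'$. Since $K'<C$, this is equivalent to $K\leq rK'$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:compare}}

Take $\theta$ and $k$ as in \eqref{eq:p1}, and let $W=g(\bp^*)=1-\pi_\mcx^*$. By the definition of $k$, we have $k=1$ if and only if $r\geq\bar r$. In that case $\theta>0$ and $\bp^*=(1,0,\dots,0)$.

1) The fraction in \eqref{eq:UBstar} equals $g(\bp)$ at the point $\bp\in P$ with $p_c=\delta/(v_c\sigma_j)$ for $c\leq j$ and $p_c=0$ for $c>j$. Thus $1-\UB^*\leq W$, with equality exactly when $\bp^*$ has this form. This requires $v_cp_c^*=r(v_c-\theta)$ to be the same for all $c\leq k$, which forces $k=1$. Conversely, if $k=1$, take $j=\delta=1$.

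2) Put $\bq:=\bp^*/r$, $N:=\|\bq\|^2$ and $\bar\alpha_c:=v_cq_c^2/N$, so that $\bar{\bs{\alpha}}\in\Delta$. As $v_c(1-q_c)=\min\{v_c,\theta\}$, we have $W=J(\bq)=\theta+rN/2$. For $c>k$,
\[
H_c(\bar\alpha_c)=H_c(0)=v_c\leq\theta<W.
\]
For $\alpha>0$, formula \eqref{eq:GL} gives
\[
H_c(\alpha)=\min_{\delta\in[0,1]}v_c\Big(1-\delta+\frac{r\delta^2}{2\alpha}\Big),
\]
with the unique minimizer $\min\{\alpha/r,1\}$. For $c\leq k$, the choice $\delta=q_c$ yields $H_c(\bar\alpha_c)\leq W$, with equality if and only if
\begin{equation}\label{eq:eqcond}
q_c=\min\{\bar\alpha_c/r,1\}.
\end{equation}
This proves $\LB^*\geq1-W$.

Each $H_c$ is continuous and strictly decreasing. Suppose that \eqref{eq:eqcond} fails for some $c\leq k$. Moving a little weight from $\bar\alpha_c$ to each other coordinate makes all $C$ terms smaller than $W$, so $\LB^*>1-W$. Suppose instead that \eqref{eq:eqcond} holds for all $c\leq k$. Every $\bs{\alpha}\in\Delta$ has $\alpha_c\leq\bar\alpha_c$ for some $c\leq k$, so $\LB^*=1-W$.

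It remains to decide when \eqref{eq:eqcond} holds for all $c\leq k$. If $\theta=0$, then $\bq=\one$ and $\bar{\bs{\alpha}}=\bs{v}$, and the condition is $r\leq v_C$. This inequality itself implies $rC\leq1$, and hence $\theta=0$. If $\theta>0$, then $q_c<1$, and the condition is $v_c-\theta=rN$ for all $c\leq k$. This forces $k=1$. Conversely, $k=1$ gives $q_1=1/r$ and $\bar\alpha_1=1$, so \eqref{eq:eqcond} holds.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:levels}}

\emph{Step 1: the value exists.} We use the following case of Fan's minimax theorem \cite{Fan}. Let $D$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $D'$ be a nonempty convex set. Let $f:D\times D'\to\mathbb{R}$ be concave and upper semicontinuous in its first argument and convex in its second. Then $\max_D\inf_{D'}f=\inf_{D'}\max_Df$.

The convex set $\F_\mcx$ is tight by Markov's inequality. It is weakly closed, because $\mcr_\mcx$ is closed and $\E|\bs{x}|$ is weakly lower semicontinuous. By Prokhorov's theorem it is weakly compact. For fixed $F_\mcy$, the function $\bs{x}\mapsto\sum_cv_c\Pr(y_c\leq x_c)$ is bounded and upper semicontinuous. By the portmanteau theorem, $\pi_\mcx(\cdot,F_\mcy)$ is upper semicontinuous. Since $\pi_\mcx$ is affine in each strategy, the game has a value and $\mcx$ has an optimal strategy. Write $W:=1-\pi_\mcx^*$.

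Below, $U$ is uniform on $(0,1)$. For a random variable $\xi\geq0$ and $w\in(0,1)$, let
\[
T_\xi(w):=\inf\{t\geq0:\Pr(\xi>t)\leq w\}.
\]
Then $T_\xi(U)$ has the law of $\xi$. For $t\geq0$, we have $T_\xi(w)>t$ if and only if $\Pr(\xi>t)>w$.

\emph{Step 2: the infimum in \eqref{eq:OPTX} is at least $W$.} Given a feasible pair $(\bq,\mu)$, consider the marginals
\[
x_c=\chi_c\big(v_c(q_c-U)_+/\mu\big).
\]
Since $\chi_c(0)=0$, their means sum to at most $X$. In particular they are almost surely finite, and they lie in $A_c$ because $A_c$ is closed. As $\chi_c(u)=0$ also for $u<m_c$, we have $\Pr(x_c>0)\leq(q_c-\mu m_c/v_c)_+$. By Lemma~\ref{lem:marg}, some admissible strategy has these marginals. If $t\in B_c$ and $U<q_c-\mu t/v_c$, then $x_c\geq\chi_c(t)\geq t$. Thus \eqref{eq:TX} holds, and Lemma~\ref{lem:tails}(a) gives $W\leq h_P(\one-\bq)+\mu Y$.

\emph{Step 3: the infimum in \eqref{eq:OPTX} is at most $W$.} Take an optimal strategy of $\mcx$, and let $(\bq,\mu_0)$ attain the minimum in Lemma~\ref{lem:tails}(a). Fix $\mu>\mu_0$. For positive $t\in B_c$, \eqref{eq:TX} gives $\Pr(x_c>0)\geq q_c-\mu t/v_c$. Taking the supremum over such $t$ and using Lemma~\ref{lem:marg} verifies the constraint involving $Q$.

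For $0<w<q_c$, put $u:=v_c(q_c-w)/\mu$ and $b:=\max(B_c\cap[0,u])$. Then
\[
\Pr(x_c\geq b)\geq q_c-\mu_0u/v_c>w,
\]
so $T_{x_c}(w)\geq b$. For almost every $w$ we have $T_{x_c}(w)\in A_c$, and hence $T_{x_c}(w)\geq\chi_c(u)$. Integrating and substituting $q_c-w$ for $w$ gives
\[
\E x_c\geq\int_0^{q_c}\chi_c(v_cw/\mu)\,dw.
\]
So $(\bq,\mu)$ is feasible, and its objective value tends to $W$ as $\mu\downarrow\mu_0$.

\emph{Step 4: the supremum in \eqref{eq:OPTY} is at most $W$.} Take a feasible triple $(\bp,\bs{s},\lambda)$ with objective value $\omega$, and let $\varepsilon>0$. Enumerate a countable dense subset of $B_c$. When $\psi_c(u)<\infty$, the open interval
\[
\big(\max(A_c\cap[0,u]),\ \psi_c(u)+\varepsilon\big)
\]
meets $B_c$. Let $\psi_c^\varepsilon(u)$ be the first enumerated point in this interval. The endpoints are monotone in $u$, so $\psi_c^\varepsilon$ is a Borel function. Consider the marginals
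\[
y_c=\begin{cases}\psi_c^\varepsilon\big(v_c(s_c-U)_+/\lambda\big),&\text{if }U<p_c,\\0,&\text{otherwise.}\end{cases}
\]
By feasibility they are almost surely defined, and their means sum to at most $Y+C\varepsilon$. Since $\Pr(y_c>0)=p_c$, Lemma~\ref{lem:marg} realizes them on $\mcr_\mcy$. If $t\in A_c$ and $U<s_c-\lambda t/v_c$, then $y_c>t$. So \eqref{eq:TY} holds, and by Lemma~\ref{lem:tails}(b) this distribution ensures $\pi_\mcy\geq\omega$. Mixing it with the zero allocation, as in Lemma~\ref{lem:UB}, gives $W\geq\omega Y/(Y+C\varepsilon)$. Let $\varepsilon\downarrow0$.

\emph{Step 5: the supremum in \eqref{eq:OPTY} is at least $W$.} Take any $F_\mcy\in\F_\mcy$ and put $p_c:=\Pr(y_c>0)$, so that $\bp\in P$. Let $(\bs{s},\lambda_0)$ attain the maximum in Lemma~\ref{lem:tails}(b), and fix $\lambda>\lambda_0$. For almost every $w<p_c$, the number $T_{y_c}(w)$ is a positive element of $B_c$, so it is at least $m_c$.

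For $0<w<s_c$, put $u:=v_c(s_c-w)/\lambda$ and $a:=\max(A_c\cap[0,u])$. Then $\Pr(y_c>a)\geq s_c-\lambda_0u/v_c>w$, so $T_{y_c}(w)>a$. Hence $T_{y_c}(w)\geq\psi_c(u)$ for almost every such $w$. Integrating over $(0,p_c)$,
\[
\E y_c\geq m_c(p_c-s_c)+\int_0^{s_c}\psi_c(v_cw/\lambda)\,dw.
\]
So $(\bp,\bs{s},\lambda)$ is feasible. As $\lambda\downarrow\lambda_0$, its objective value tends to $\inf_{F_\mcx}\pi_\mcy(F_\mcx,F_\mcy)$. By Step 1, the supremum of this quantity over $F_\mcy$ is $W$.

\emph{Step 6: convexity.} The extended-valued function $\Psi_c(z):=\int_0^z\psi_c(u)\,du$ is convex. The integral in \eqref{eq:OPTY} equals $(\lambda/v_c)\Psi_c(v_cs_c/\lambda)$. This is a perspective function, so it is jointly convex in $(s_c,\lambda)$. The same applies to the integral in \eqref{eq:OPTX}. The constraint involving $Q$ defines a convex set, because its coordinates are nonnegative convex functions and $Q$ is convex and downward closed. Finally, $h_P$ and $h_Q$ are convex.\hfill$\square$

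\subsection{Proof of Corollary~\ref{cor:min}}

Since $Q=[0,1]^C$, the objective in \eqref{eq:OPTY} is $\ip{\bs{s}}{\one}-\lambda X$. Replacing $\bp$ by $\bs{s}$ preserves feasibility, so we may take $\bp=\bs{s}$. Integrating $\psi_c(u)=\max\{u,m_c\}$ gives \eqref{eq:mincost}.

In the symmetric case, convexity allows us to average over permutations of the contests. So we may take $\bp=p\one$ with $0\leq p\leq\kappa$. Points with $p=0$ have a negative objective value and can be discarded. Put $Z:=p/\lambda$ and $M:=Cm$. The problem is to maximize $p(1-X/Z)$ subject to
\[
p\leq\kappa,\qquad p\Big(M+\frac{(Z-M)_+^2}{2Z}\Big)\leq Y.
\]
For $Z<X$ the objective is negative. For $Z<M$, raising $Z$ to $M$ increases the objective at no cost. So we may assume $Z\geq\max\{X,M\}$. Choosing the largest feasible $p$ then gives the objective $\min\{f_1(Z),f_2(Z)\}$, where
\[
f_1(Z):=\kappa\Big(1-\frac XZ\Big),\qquad f_2(Z):=\frac{2Y(Z-X)}{Z^2+M^2}.
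\]
The function $f_1$ is increasing. The function $f_2$ increases up to $Z_0:=X+\rho$ and then decreases to zero. Since $Z_0^2+M^2=2\rho Z_0$, we have $f_2(Z_0)=Y/Z_0$, while $f_1(Z_0)=\kappa\rho/Z_0$.

If $Y\leq\kappa\rho$, the maximum is therefore $Y/Z_0$. Otherwise it is attained where $f_1$ and $f_2$ cross to the right of $Z_0$, namely at $Z_1:=(Y+\sqrt{Y^2-K^2m^2})/\kappa$. Evaluating $f_1(Z_1)$ gives the second case.\hfill$\square$

\end{document}
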